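# Codes as Hash Functions: Exact Bucket Sizes for Every Code and Every Set

Claude

*Autonomous unpublished manuscript*

***Abstract*—Hashing-based algorithms for discrete integration estimate the size of a set from its intersections with random cosets of a linear code. Their analysis bounds a second moment through the distance distribution of the code, which gives sufficient conditions only. We determine the exponential size of the bucket containing a typical element, for every set and every binary code with randomly permuted coordinates. The answer depends on the set and the code only through their equivocations on memoryless symmetric channels, and it is the value of an explicit two-player game. No product structure, sparsity or convexity is assumed.**

**It follows that one code hashes all sets as well as another, to exponential order, if and only if it is as good on all memoryless symmetric channels. For LDPC codes the game reduces to a single variational formula, from which we characterize the sets that parities of constant degree hash without exponential loss.**

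## I. Introduction

The size of an implicitly described set $S\subseteq\{0,1\}^n$ can be estimated by imposing $m$ random parity constraints, counting the surviving elements with a combinatorial solver, and multiplying by $2^m$. Solvers prefer short constraints, so the constraints are best drawn from a low-density parity-check (LDPC) code.

Ermon *et al.* [1] introduced Average Universal hashing to analyze such constraints. Asteris and Dimakis [2] asked which property of a code ensemble makes it a good hash family. They gave a sufficient condition on its distance distribution and deduced that logarithmic degree suffices for $m=\Theta(n)$; see also [3], [4]. Logarithmic degree is also necessary for nearly uniform hashing of worst-case sets [5]. Yet much shorter parities often work in experiments [6]–[8]. A second moment bound cannot settle when they do, since it may be dominated by rare buckets.

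In coding terms, the expected logarithm of the bucket size is the equivocation of the code when the noise is uniform on $S$. For *memoryless* noise and sparse ensembles, interpolation gives bounds [9] and, under further hypotheses, exact formulas [10], [11]. These arguments use convexity. For a sparse inference problem without convexity, Dominguez and Mourrat [12] conjectured that the limit solves a Hamilton–Jacobi equation and proved one inequality; an obstacle to the other is described in [13]. Recent results for noise with memory concern particular codes and finite-state channels [14], [15]. To our knowledge, no exact formula was available for an arbitrary set, or for an arbitrary pair of randomly interleaved codes.

**Our Contributions** Our first contribution is such a formula (Theorem 1). For any two independent binary random vectors $X,Y$ and a random permutation $\pi$, it gives the uncertainty about $X$ that remains after observing $X+\pi Y$. It answers the question of [2] at the exponential scale: the property of a code that governs hashing is its equivocation on memoryless symmetric channels (Corollary 1). The distance distribution does not determine it.

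Our second contribution concerns constant degree. We obtain a variational formula for regular LDPC ensembles on every set (Theorem 2). We then show that some constant degree avoids exponential loss exactly when the redundancy of a random fraction $z$ of the coordinates of $S$ is $O(z^{1+\gamma})$ for some $\gamma>0$ (Theorem 3).

The proof builds on adaptive interpolation [16] and the pinning lemma [11], [17]. The game is a discrete form of the game representation of Hamilton–Jacobi equations [18]. A Gaussian composition rule in a similar spirit was proposed in [19]. The step that replaces convexity is to average over the number of revealed coordinates: revealing coordinates improves the posteriors of $X$ and $Y$ together, which gives the error term a sign.

All results concern exponential order and the bucket of a typical element. We do not determine the threshold at which a uniformly chosen bucket becomes empty.

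## II. Preliminaries

Logarithms are natural, and limits are taken as $n\to\infty$. A linear code $C\subseteq\mathbb F_2^n$ with $m\times n$ parity check matrix $\mathbf A$ defines the hash function
$$h(x)=\mathbf A\pi^{-1}x+\mathbf b,$$
where the coordinate permutation $\pi$ and the shift $\mathbf b$ are uniform. For permutation-invariant ensembles, such as those analyzed in [1], [2], the permutation changes nothing. The bucket of $x\in S$ is $S\cap(x+\pi C)$.

Define the *load* of bucket $y$ as $R(y)=2^m|S\cap h^{-1}(y)|/|S|$. For uniform $y$, this is the ratio of the usual estimate of $|S|$ to the truth. The load seen by a typical element determines how many estimates must be averaged, by the importance sampling principle of [20].

**Proposition II.1.** *Let $X$ be uniform on $S$, and suppose $\frac1n\ln R(h(X))\to\Delta$ in probability. Average $R(y)$ over $T$ independent draws of $h$ and of a uniform $y$. For fixed $\epsilon>0$, the average tends in probability to $1$ if $T\ge e^{n(\Delta+\epsilon)}$, and to $0$ if $T\le e^{n(\Delta-\epsilon)}$.*

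*Proof.* See Appendix A-B. □

We call $\Delta$ the *defect* of the hash family on $S$.

A *channel* $W$ is a probability law on reliabilities $\rho\in[0,1]$. For each input bit it draws $\rho$, discloses it, and flips the bit with probability $(1-\rho)/2$. Every binary memoryless symmetric channel is equivalent to one of this form [21].

We identify $W$ with its sequence of moments $W(j)=\mathbb E\rho^{2j}$, $j\ge1$. Averages of channels are mixtures. The erasure channel $E_z$, which shows a bit with probability $z$, has all moments equal to $z$. We write $\mathbf 0=E_0$ and $\mathbf 1=E_1$. For bounded sequences, let
$$\langle a,b\rangle=\sum_{j\ge1}\frac{a(j)b(j)}{2j(2j-1)},\qquad \|a\|=\langle |a|,\mathbf 1\rangle .$$
The channels form a compact convex set in this norm. A bit with bias $\rho$ has entropy $\sum_j(1-\rho^{2j})/(2j(2j-1))$, and biases of independent bits multiply under addition. Hence:

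- The noise of $W$ has entropy $H(W)=\langle\mathbf 1-W,\mathbf 1\rangle$.
- The sum of two independent bits whose known biases have laws $\mu,\nu$ has entropy $\ln2-\langle\mu,\nu\rangle$.
- Observing through $W$ a bit whose known bias has law $\mu$ gives information $\langle\mathbf 1-\mu,W\rangle$.

In particular, a uniform bit seen through both $W$ and $V$ has equivocation
$$B(W,V)\triangleq\langle\mathbf 1-W,\mathbf 1-V\rangle .$$

**Def. 1** (Equivocation Profile)**.** *Let $X$ be a random vector in $\mathbb F_2^n$, and let $O$ be the result of sending its coordinates independently through $W$. The profile of $X$ at a point $x$ of its support is*
$$f_x(W)\triangleq\tfrac1n\,\mathbb E\big[-\ln\mathbb P(X=x\mid O)\;\big|\;X=x\big].$$

The profile of a set is that of its uniform distribution, and it lies in $[0,\ln2]$. For a linear code $C$ it does not depend on the codeword. It is then the usual equivocation per bit, which we denote by $g_C(W)$.

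## III. Equivocation Profiles and Hashing

**Def. 2** (Interleaving Game)**.** *For bounded functions $f,g$ on channels and an integer $K\ge1$, let*
$$G_K(f,g)\triangleq\sup_{W_1}\inf_{V_1}\cdots\sup_{W_K}\inf_{V_K}\Big\{f(\overline W)+g(\overline V)-\frac1K\sum_{t=1}^KB(W_t,V_t)\Big\},$$
*where $\overline W$ and $\overline V$ are the averages of the $W_t$ and of the $V_t$.*

**Theorem 1.** *There is an absolute constant $C_0$ with the following property. For each $n$, let $X,Y$ be arbitrary independent random vectors in $\mathbb F_2^n$ with profiles $f,g$, and let $\pi$ be an independent uniform permutation. For every fixed $K$, with probability tending to one,*
$$\Big|-\tfrac1n\ln\mathbb P(X\mid X+\pi Y,\pi)-G_K(f_X,g_Y)\Big|\le\frac{C_0}{\sqrt K}. \tag{1}$$

Since the sequence of distributions is arbitrary, the convergence is uniform over them. If $X$ is uniform on $S$ and $Y$ is uniform on a linear code $C$, the posterior is uniform on the bucket of $X$. Then (1) reads
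$$\tfrac1n\ln|S\cap(X+\pi C)|=G_K(f_X,g_C)\pm C_0/\sqrt K .$$
The theorem also covers weighted models, nonlinear codes, and additive noise with arbitrary memory.

Let $\Phi_C(S)=\frac1n\mathbb E\ln|S\cap(X+\pi C)|$. The largest gap between two codes over all sets equals their largest gap over memoryless channels.

**Corollary 1.** *Uniformly over linear codes $C,C'$ of length $n$,*
$$\max_{S\neq\emptyset}\{\Phi_C(S)-\Phi_{C'}(S)\}=\sup_V\{g_C(V)-g_{C'}(V)\}+o(1).$$

*Proof.* See Appendix A-C. □

For example, the codes spanned by $\{110000,001100,000011\}$ and by $\{110000,101000,111111\}$ both have weight enumerator $1+3z^2+3z^4+z^6$. The dimensions of their subcodes supported on three given positions sum, over all triples, to $12$ and $11$. So their profiles differ on some erasure channel. Direct sums of copies of these codes therefore have identical distance distributions, yet their values of $\Phi$ differ by a constant on some sets.

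The remainder of this section proves Theorem 1. We replace the observed sums, one batch at a time, by separate noisy observations of the two summands. The players choose the channels. We show that each of them can keep the payoff on their side of the true answer.

*Slots and words:* Fix $K$, and set
$$\kappa=\lceil\sqrt K\rceil,\qquad M=4\kappa+6,\qquad q=\lfloor n/(K+M+2)\rfloor .$$
Let $W\mapsto W^\circ$ be the rounding map of Lemma B.2 for $\epsilon=1/\kappa$. It has a finite range $\mathcal W\ni\mathbf 1$, and $\|W-W^\circ\|\le1/\kappa$.

Draw independent uniform permutations $\sigma,\sigma'$. *Slot* $i\in[n]$ holds the pair $(X_{\sigma(i)},Y_{\sigma'(i)})$. A *letter* specifies what is observed at a slot:

- $\varnothing$: nothing;
- $\oplus$: the sum of the two bits;
- $(W,V)\in\mathcal W^2$: the first bit through $W$ and the second through $V$.

Every letter other than $\varnothing$ also discloses the *location* $(\sigma(i),\sigma'(i))$. Channel noise is drawn once for each slot and letter. We write $\top=(\mathbf 1,\mathbf 1)$ and order the letters by $\varnothing\le a\le\top$.

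Form $K+M$ disjoint batches of $q$ slots. A *word* $s$ assigns one letter to each batch. In addition, we always observe $\tau$ of the remaining slots with the letter $\top$, where $\tau$ is known and uniform on $\{0,\dots,\lceil\sqrt n\rceil-1\}$. We call these slots *seeds*. For large $n$, at least $q$ slots are never observed.

Let $O_s$ be the resulting observation, and put
$$F(s)=-\tfrac1q\ln\mathbb P(X,Y\mid O_s).$$
Call a coordinate *free* if it appears in no disclosed location. Let $\mu(s)$ be the empirical law of the posterior biases $|\mathbb E[(-1)^{X_i}\mid O_s]|$ over the free coordinates of $X$. Define $\nu(s)$ likewise for $Y$. Thus $\theta(s)=(\mu(s),\nu(s))$ is a random pair of channels. Finally, define
$$I_\oplus(\mu,\nu)=\ln2-\langle\mu,\nu\rangle,\qquad I_{(W,V)}(\mu,\nu)=\langle\mathbf 1-\mu,W\rangle+\langle\mathbf 1-\nu,V\rangle .$$
These functions take values in $[0,2]$, are nonincreasing in every moment, and are $1$-Lipschitz for the norm $\|\mu\|+\|\nu\|$. Expanding gives
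$$I_\oplus(\mu,\nu)-I_{(W,V)}(\mu,\nu)=B(W,V)-\langle\mu-V,\nu-W\rangle. \tag{2}$$

**Lemma III.1.** *The following hold up to errors that tend to zero in probability.*

1. *If $s\le s'$ letterwise, then $\theta(s)\le\theta(s')$ in every moment.*
2. *If $s'$ is obtained from $s$ by changing one $\varnothing$ to $a$, then*
$$I_a(\theta(s'))\le F(s)-F(s')\le I_a(\theta(s)).$$
3. *If $s'$ is a rearrangement of $s$, then $F(s')=F(s)$.*

*Proof.* See Appendix A-A. □

There are finitely many words, and each $F(s)$ is nonnegative with bounded mean. So every subsequence has a further subsequence along which the array $(F(s),\theta(s))_s$ converges in law. The limit satisfies the three properties exactly, almost surely. We first analyze a deterministic array with these properties.

*One round:* Put $\eta(s)=I_\top(\theta(s))=H(\mu(s))+H(\nu(s))$. Suppose $s'$ is any rearrangement of a word obtained from $s$ by changing one $\varnothing$ to $\top$. Then
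$$\eta(s')\le F(s)-F(s')\le\eta(s). \tag{3}$$
The upper bound follows from properties 2 and 3 applied at $s$. For the lower bound, erase one $\top$ from $s'$, which gives a rearrangement of $s$, and apply the same properties.

A *play* $p$ is a sequence of $t\le K$ letters from $\mathcal W^2$. For $0\le r\le M$, define the word
$$[p;r]=p\;\oplus^{K-t}\;\top^{r}\;\varnothing^{M-r}.$$
Fix $p$, and write $F_r=F[p;r]$ and $(\mu_r,\nu_r)=\theta[p;r]$. By (3), the sequence $F_r$ is nonincreasing and convex, with steps of size at most $2$. For $3\le r\le M-3$, let
$$\gamma_r=(F_{r-3}-F_{r-2})-(F_{r+2}-F_{r+3}).$$
This is a sum of five consecutive second differences. Consequently,
$$\sum_{r=3}^{M-3}\gamma_r\le10,\qquad 0\le\gamma_r\le F_{r-3}+F_{r+3}-2F_r. \tag{4}$$

**Lemma III.2.** *Let $t<K$, and let $p'$ be $p$ followed by $(W,V)$. For $3\le r\le M-3$,*
$$\big|F[p';r]-F[p;r]-B(W,V)+\langle\mu_r-V,\nu_r-W\rangle\big|\le2\gamma_r. \tag{5}$$

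*Proof.* Let $u_r$ and $v_r$ be the word $[p;r]$ with letter $t+1$ changed to $\varnothing$ and to $\top$, respectively. Up to rearrangement, $u_r$ arises from $v_{r-2}$ by changing one $\varnothing$ to $\top$. By (3) and property 1,
$$\eta(u_r)\le\eta(v_{r-2})\le\eta[p;r-2]\le F_{r-3}-F_{r-2},$$
$$\eta(v_r)\ge\eta(u_{r+2})\ge\eta[p;r+2]\ge F_{r+2}-F_{r+3}.$$
Since $\theta(u_r)\le\theta(v_r)$, their distance equals $\eta(u_r)-\eta(v_r)$, which is at most $\gamma_r$.

Now insert a letter $a$ at position $t+1$ of $u_r$. By properties 1 and 2, the decrease of $F$ lies in the interval $[I_a(\theta(v_r)),I_a(\theta(u_r))]$. This interval has length at most $\gamma_r$ and contains $I_a(\mu_r,\nu_r)$. Apply this to $a=\oplus$ and to $a=(W,V)$, subtract, and use (2). □

Consider the $K$-round game with moves in $\mathcal W$ and payoff
$$\Pi(p)=F[p;0]-\sum_{t=1}^KB(W_t,V_t).$$
Let $\Gamma$ be its value. Let $p_0$ be the empty play, and put $F_*=F[p_0;0]$.

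*Upper bound on $\Gamma$:* Write $\operatorname{avg}$ for the average over the $4\kappa+1$ values $3\le r\le M-3$. Define
$$P(p)=\operatorname{avg}F[p;r],\qquad\bar\mu=\operatorname{avg}\mu_r,\qquad\bar\nu=\operatorname{avg}\nu_r .$$
After the play $p$, the minimizer chooses $V=\bar\mu^\circ$. By property 1, the sequences $\mu_r(j)$ and $\nu_r(j)$ are both nondecreasing in $r$. Chebyshev's sum inequality, applied for each $j$, shows that for every $W$,
$$\operatorname{avg}\langle\mu_r-V,\nu_r-W\rangle\ge\langle\bar\mu-V,\bar\nu-W\rangle\ge-1/\kappa .$$
Averaging (5) and using (4) gives
$$P(p')-B(W,V)\le P(p)+6/\kappa .$$
Moreover, $F[p;0]-2M\le P(p)\le F[p;0]$. Summing over the rounds yields
$$\Gamma\le F_*+2M+6\kappa. \tag{6}$$

*Lower bound on $\Gamma$:* Define
$$Q(p)=\max_{0\le r\le M}\big\{F[p;r]-(r-M/2)^2/\kappa\big\},$$
and let $r$ attain the maximum. Comparison with the index $M/2$ gives $|r-M/2|\le2\kappa$, so $3\le r\le M-3$. Comparison with the indices $r\pm3$, together with (4), gives $\gamma_r\le18/\kappa$.

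The maximizer chooses $W=\nu_r^\circ$. By (5), for every $V$,
$$Q(p')-B(W,V)\ge Q(p)-37/\kappa .$$
Again $F[p;0]-2M\le Q(p)\le F[p;0]$. Therefore
$$\Gamma\ge F_*-2M-37\kappa. \tag{7}$$

*Conclusion:* The difference $\Gamma-F_*$ is a continuous function of the array, and (6) and (7) hold for every subsequential limit. Hence, for the original array, $|\Gamma-F_*|=O(\sqrt K)$ with probability tending to one. After multiplication by $q/n\le1/K$, this error is $O(K^{-1/2})$. It remains to identify the two sides.

At most $O(n/\sqrt K)$ slots lie outside the first $K$ batches. By Lemma B.1, removing the seeds and observing the sums in all those slots changes $qF_*$ by $O(n/\sqrt K)$, with probability tending to one. Once all sums are known, $X$ determines $Y$. So $qF_*/n$ is within $O(K^{-1/2})$ of the first term in (1).

Next, let $p$ be a complete play. After the seeds are removed, the posterior for $[p;0]$ factors into an $X$ part and a $Y$ part. Send $X$ through $\overline W$ by giving each coordinate a uniform label $t\in[K]$ and using $W_t$. With probability tending to one, each label occurs at least $q$ times. Keeping $q$ random coordinates of each label then reproduces the law of the $X$ part of the observation. The same applies to $Y$. By Lemmas B.1 and B.2(a),
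$$\tfrac qnF[p;0]=f_X(\overline W)+g_Y(\overline V)+O(K^{-1/2})$$
with probability tending to one, simultaneously for the finitely many plays. Also, $Kq/n=1-O(K^{-1/2})$. So $q\Pi(p)/n$ is within $O(K^{-1/2})$ of the payoff in Def. 2.

Finally, by Lemma B.2(b), rounding all moves to $\mathcal W$ changes that payoff by $O(1/\kappa)$, uniformly over the moves. Hence $q\Gamma/n=G_K(f_X,g_Y)+O(K^{-1/2})$ with probability tending to one. All implied constants are absolute, which proves Theorem 1. □

## IV. Hashing with Constant Degree Parities

When the second profile is convex under mixtures, one round suffices.

**Lemma IV.1.** *If $g$ is convex, then $G_K(f,g)=G_1(f,g)$ for every $K$.*

*Proof.* The function $\psi(W)=\inf_V\{g(V)-B(W,V)\}$ is concave, and $G_1=\sup(f+\psi)$. By repeating one channel $W$, the maximizer secures $f(W)+\psi(W)$.

Conversely, let the minimizer answer each $W_t$ with a $V_t$ that attains $\psi(W_t)$ within $\epsilon$. By convexity of $g$ and concavity of $\psi$, the payoff is at most
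$$f(\overline W)+\frac1K\sum_t\psi(W_t)+\epsilon\le f(\overline W)+\psi(\overline W)+\epsilon .\qquad\square$$

*Remark.* One round does not suffice in general. Let $Y$ consist of independent pairs of bits whose signs have means $0$ and $1/2$ and a small covariance $c$. Its limiting profile is an affine function plus
$$\frac{c^2}4\,\mathbb E_V[\rho^2]\;\mathbb E_V\Big[\frac{\rho^2}{1-\rho^2/4}\Big]+O(c^3),$$
which is not convex. Choose $V_0$ where $g$ exceeds its convex envelope, and let $X$ have independent bits with biases distributed as $V_0$. The true value is then $g(V_0)$. But $f(W)=B(W,V_0)$, so $G_1(f,g)$ is at most the convex envelope at $V_0$.

Consider now the $(\ell,d)$-regular LDPC ensemble, with $d\ge2$, $\alpha=\ell/d$ and $m=\alpha n$. Each variable has $\ell$ sockets and each parity has $d$. The sockets are matched uniformly, and repeated edges cancel modulo two. Let $W^{(\ell)}$ be the channel that gives $\ell$ independent observations through $W$. Let $V^d$ be the channel with moments $V(j)^d$.

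**Theorem 2.** *Let $\mathbf A$ be drawn from the $(\ell,d)$-regular ensemble. For every sequence of nonempty sets $S$, with $X$ uniform on $S$,*
$$\tfrac1n\ln|\{x\in S:\mathbf Ax=\mathbf AX\}|-\sup_W\inf_V\big\{f_X(W^{(\ell)})+\ell\langle\mathbf 1-V,W\rangle-\alpha H(V^d)\big\}$$
*tends to zero in probability.*

*Proof.* Apply Theorem 1 at length $\ell n$. The first vector is $X$ with each bit repeated $\ell$ times, and its profile is $f_X(W^{(\ell)})/\ell$. The second is uniform on a direct sum of $m$ even-weight codes of length $d$. Their interleaved sum discloses exactly $\mathbf AX$ about $X$.

The equivocation of an even-weight code is the entropy of the noise minus that of its parity. Thus $g(V)=H(V)-H(V^d)/d$, which is convex because moments are nonnegative. Apply Lemma IV.1, use $H(V)-B(W,V)=\langle\mathbf 1-V,W\rangle$, and let $K\to\infty$. □

We say that a sequence of sets has *limiting profile* $f$ if $f_X(W)\to f(W)$ in probability for each $W$. By Lemma B.2(b), the convergence is then uniform in $W$. The quantity $f(\mathbf 0)$ is the limit of $\frac1n\ln|S|$, and $J(W)=f(\mathbf 0)-f(W)$ is the limiting mutual information per bit. By Theorem 2, the defect in Proposition II.1 is
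$$\Delta_{\ell,d}=\sup_W\inf_V\big\{\ell\langle\mathbf 1-V,W\rangle+\alpha\langle V^d,\mathbf 1\rangle-J(W^{(\ell)})\big\}. \tag{8}$$
Taking $W=\mathbf 0$ shows that $\Delta_{\ell,d}\ge0$. Define the *redundancy* of a random fraction $z$ of the coordinates by
$$D(z)\triangleq z\ln2-J(E_z).$$

**Theorem 3.** *Suppose the sets have limiting profile $f$. Fix a rational $\alpha$ with $0<\alpha\ln2<f(\mathbf 0)$, and consider degrees with $\ell/d=\alpha$. The following are equivalent:*

1. *$\Delta_{\ell,d}=0$ for some $d$.*
2. *$\Delta_{\ell,d}=0$ for all sufficiently large $d$.*
3. *$D(z)=O(z^{1+\gamma})$ as $z\to0$, for some $\gamma>0$.*

For instance, the set defined by $x_{2i-1}=x_{2i}$ for all $i$ has $D(z)=\frac12z^2\ln2$, so constant degree suffices. A set in which a constant fraction of the coordinates has constant bias has $D(z)=\Omega(z)$, so no constant degree does.

Condition 2 clearly implies condition 1. We prove the other two implications.

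*Condition 1 implies condition 3:* Take $W=E_u$ in (8). Then $W^{(\ell)}=E_z$ with $z=1-(1-u)^\ell\in[u,\ell u]$. For all $v\in[0,1]$,
$$\ell(1-v)u+\alpha v^d\ge\ell u-\ell u^{d/(d-1)},$$
as the left side is minimized at $v^{d-1}=u$. Apply this to each moment of $V$. Since $\Delta_{\ell,d}=0$, we obtain $J(E_z)\ge(z-\ell z^{d/(d-1)})\ln2$. This is condition 3 with $\gamma=1/(d-1)$.

*Condition 3 implies condition 2:* We may assume $\gamma\le1$. Fix $W$, and put $U=W^{(\ell)}$ and $w=\ell\langle W,\mathbf 1\rangle$. The chain rule for a uniform bit gives
$$\langle U,\mathbf 1\rangle=\sum_{i=0}^{\ell-1}\langle\mathbf 1-W^{(i)},W\rangle .$$
Every moment of $W^{(i)}$ is at most $U(1)$, and $U(1)\le2\langle U,\mathbf 1\rangle$. Therefore
$$(1-U(1))\,w\le\langle U,\mathbf 1\rangle\le w,\qquad U(1)\le2w. \tag{9}$$

We use Samorodnitsky's inequality [22], in the form given by the erasure comparison of [23]. It states that if the bits of any random vector $X$ pass through independent binary symmetric channels of reliabilities $\rho_i$, then
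$$n\ln2-H(\text{output})\le\mathbb E_\Lambda\big[|\Lambda|\ln2-H(X_\Lambda)\big],$$
where $\Lambda$ contains each $i$ independently with probability $\rho_i^2$. Averaging over the reliabilities gives $\langle U,\mathbf 1\rangle-J(U)\le D(U(1))$. Together with (9), this yields
$$J(U)\ge w-cw^{1+\gamma}\qquad(w\le1), \tag{10}$$
with $c$ independent of $W,\ell,d$.

For $V=E_v$, the expression in (8) equals
$$w(1-v)+\alpha v^d\ln2-J(U). \tag{11}$$
It suffices to find, for each $W$, a $v$ that makes (11) nonpositive. Choose $w_0\in(0,1]$ with $(c+1)w_0^{\gamma/2}\le1/2$.

*Case I:* $w\le w_0$. Take $v=w^{\gamma/2}$. If $d\ge2+2/\gamma$, then by (10), expression (11) is at most $-w^{1+\gamma/2}+(c+1)w^{1+\gamma}\le0$.

*Case II:* $w\ge w_1$, for a large constant $w_1\ge1$. By (9), $U(1)\ge1-(\ln2)/w$. Since $U(j)\ge U(1)^j$, the entropy $H(U)$ tends to zero as $w\to\infty$, uniformly in $W$ and $\ell$. The equivocation is at most the noise entropy, so $J(U)\ge f(\mathbf 0)-H(U)\ge\alpha\ln2$ for a suitable $w_1$. Take $v=1$.

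*Case III:* $w_0<w<w_1$. Erasing each output of $W$ with probability $1-w_0/w$ cannot increase information. So (10) gives $J(U)\ge w_0/2$. Take $v=1-w_0/(4w_1)$. Then (11) is at most $v^d-w_0/4$, which is negative for large $d$.

The requirements on $d$ do not depend on $W$, which proves Theorem 3. □

## Appendix A: Proofs

### A. Proof of Lemma III.1

We work with *patterns*, which assign letters to individual slots of the batches. All estimates are uniform over patterns. Disclosing locations or reliabilities without the corresponding output bits does not change the posterior of $(X,Y)$.

*Decorrelation:* Fix a pattern, and let $Z,Z'$ be the contents of two slots that are never observed. Let $H_k$ be the entropy of $Z$ given its location, the observations of the pattern, and $k$ seeds. By symmetry of the slots, $H_k-H_{k+1}$ is the mutual information of $Z$ and $Z'$ given both locations, the pattern and $k$ seeds.

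These differences telescope, so their mean at $k=\tau$ is at most $(\ln4)/\sqrt n$. By Pinsker's inequality, the posterior law of a uniformly chosen pair of distinct free coordinates is within $O(n^{-1/4})$ of the product of its marginals, in expected total variation. This holds for two coordinates of $X$, for two of $Y$, and for one of each.

*Property 1:* Let $s\le s'$ be patterns, with free $X$-coordinates $\mathcal U\supseteq\mathcal U'$. Let $m_i,m_i'$ be the posterior means of $\xi_i=(-1)^{X_i}$ given $O_s$ and $O_{s'}$. Given $O_{s'}$, the observation $O_s$ carries no further information, so $m_i'=\mathbb E[\xi_i\mid O_s,O_{s'}]$. For $\varphi(x)=x^{2j}$, convexity gives
$$\mu(s')(j)\ge\frac1{|\mathcal U'|}\sum_{i\in\mathcal U'}\varphi(m_i)+\mathbb E\Big[\frac1{|\mathcal U'|}\sum_{i\in\mathcal U'}\varphi'(m_i)(\xi_i-m_i)\;\Big|\;O_s,O_{s'}\Big].$$

Given $O_s$, the set $\mathcal U'$ is a uniform subset of $\mathcal U$ of a fixed size at least $q$, independent of $(X,Y)$. So the first term differs from $\mu(s)(j)$ by $O(q^{-1/2})$ in $L^2$. By Jensen's inequality and decorrelation, the second term has second moment $O(j^2(q^{-1}+n^{-1/4}))$.

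Dominated convergence in $j$ now gives $\mathbb E\|(\mu(s)-\mu(s'))_+\|\to0$. The same argument applies to $\nu$.

*Property 2:* Observe the slots of the batch one at a time, through patterns $s=s_0,\dots,s_q=s'$. Let $o_k$ be the output bits of the $k$th slot, and let $\lambda_k$ consist of its location and reliabilities. By Bayes' rule,
$$q\big(F(s)-F(s')\big)=\sum_{k=1}^q\big[-\ln\mathbb P(o_k\mid O_{s_{k-1}},\lambda_k)\big]+\sum_{k=1}^q\ln\mathbb P(o_k\mid X,Y,\lambda_k).$$
All terms have bounded second moments, because $o_k$ takes at most four values.

The terms of the second sum are i.i.d. Their mean is $-H(W)-H(V)$ for $a=(W,V)$, and they vanish for $a=\oplus$.

The terms of the first sum are adapted to the filtration $(O_{s_k})$. Replacing them by their conditional means therefore changes the sum by $O(\sqrt q)$ in $L^2$. Each conditional mean is the entropy of $o_k$, averaged over $\lambda_k$. The location in $\lambda_k$ is a uniform pair of free coordinates. By decorrelation and continuity of entropy, we may treat its two bits as independent, with error $o(1)$ in $L^1$.

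The entropy identities of Section II then give
$$F(s)-F(s')=\frac1q\sum_{k=0}^{q-1}I_a(\theta(s_k))+o(1)$$
in $L^1$. Apply property 1 to $s\le s_k\le s'$, using that $I_a$ is nonincreasing and Lipschitz.

*Property 3:* Given $(X,Y,\tau)$, the variables $F(s)$ and $F(s')$ have the same law. So it suffices to show that $\mathbb E\operatorname{Var}(F(s)\mid X,Y,\tau)\to0$.

Generate each of $\sigma,\sigma'$ as a product of transpositions $(k\;j_k)$, $k=2,\dots,n$, with independent uniform $j_k\in[k]$. Resampling one $j_k$, or the noise of one slot, alters at most three slots. Condition on both versions of the permutations. The old and new values of $qF(s)$ each differ from the value with those slots unobserved by a variable of bounded second moment, by Lemma B.1. The Efron–Stein inequality now bounds the expected conditional variance of $qF(s)$ by $O(n)$. □

### B. Proof of Proposition II.1

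For uniform $y$, we have $\mathbb ER(y)=1$ and
$$\mathbb E\big[R(y)\,1\{R(y)>a\}\big]=\mathbb P\big(R(h(X))>a\big).$$

First take $a=e^{n(\Delta+\epsilon/2)}$. Loads above $a$ contribute $o(1)$ to the mean, and the remaining part has variance at most $a$. Chebyshev's inequality gives the first claim.

Next take $a=e^{n(\Delta-\epsilon/2)}$. Loads at most $a$ contribute $o(1)$ to the mean. A larger load occurs among $T$ draws with probability at most $T/a\to0$. This gives the second claim. □

### C. Proof of Corollary 1

All quantities in (1) are bounded here, so $|\Phi_C(S)-\mathbb EG_K(f_X,g_C)|\le C_0/\sqrt K+o(1)$, uniformly in $S$ and $C$. Also, $G_K(f,g)-G_K(f,g')\le\sup(g-g')$. Letting $K\to\infty$ gives the upper bound.

For the lower bound, Lemma B.2(b) lets us restrict $V$ to a finite family of finitely supported channels, at arbitrarily small cost. Let $X$ be the noise vector of $V$. Its entropy given the reliabilities, $\pi$ and the coset $X+\pi C$ is $ng_C(V)$.

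Now also disclose the weight of $X$ on each class of coordinates of equal reliability. This changes the entropy by $O(\ln n)$ and makes $X$ uniform on a random set $S$. Hence
$$\mathbb E[\Phi_C(S)-\Phi_{C'}(S)]=g_C(V)-g_{C'}(V)+o(1),$$
and some $S$ attains at least this mean. □

## Appendix B: Auxiliary Lemmas

**Lemma B.1.** *Let $Z$ take finitely many values, let $O$ be an observation, and let $o$ be a further observation with at most $N$ values. Put $\iota=\ln\mathbb P(Z\mid O,o)-\ln\mathbb P(Z\mid O)$. Then $\mathbb E\iota^2\le N+1$, and for $t>0$,*
$$\mathbb P(-t\le\iota\le\ln N+t)\ge1-2e^{-t}.$$

*Proof.* By Bayes' rule, $e^\iota=\mathbb P(o\mid Z,O)/\mathbb P(o\mid O)$. Hence $\mathbb Ee^{-\iota}\le1$ and $\mathbb Ee^\iota\le N$. Use $\iota^2\le e^\iota+e^{-\iota}$ and Markov's inequality. □

**Lemma B.2.** *Consider any sequence of random vectors $X\in\mathbb F_2^n$.*

*(a) For a fixed channel $W$ with output $O$, the difference $-\frac1n\ln\mathbb P(X\mid O)-f_X(W)$ tends to zero in probability.*

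*(b) For each $\epsilon>0$ there is a map $W\mapsto W^\circ$, depending only on $\epsilon$, onto a finite family of finitely supported channels, with $\mathbf 1^\circ=\mathbf 1$ and $\|W-W^\circ\|\le\epsilon$. For fixed $K$, with probability tending to one,*
$$\Big|f_X\Big(\frac1K\sum_tW_t\Big)-f_X\Big(\frac1K\sum_tW_t^\circ\Big)\Big|\le2\epsilon\quad\text{for all }W_1,\dots,W_K .$$

*Proof.* (a) By Lemma B.1, resampling the noise at one coordinate changes $\ln\mathbb P(X\mid O)$ by a variable of bounded second moment. Apply the Efron–Stein inequality conditionally on $X$.

(b) Choose an integer $N\ge3/\epsilon$. Split the domain of the quantile function of $\rho$ into $N$ equal intervals. On each interval, replace the function by its supremum, and round up to a reliability whose entropy is a multiple of $(\ln2)/N$. This defines $W^\circ$. Taking infima and rounding down defines $W_\circ$.

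Only finitely many channels arise. Their reliabilities can be coupled so that $\rho_\circ\le\rho\le\rho^\circ$. The oscillations of the entropy over the intervals sum to at most $\ln2$, so
$$\|W^\circ-W\|\le H(W_\circ)-H(W^\circ)\le(3\ln2)/N\le\epsilon .$$

Let $U_\circ,U,U^\circ$ be the corresponding averages over $t$. Each is a degraded version of the next. We have
$$nf_x(U)=-\ln\mathbb P(X=x)-\mathrm{KL}(P_{O\mid X=x}\,\|\,P_O),$$
so data processing gives $f_x(U^\circ)\le f_x(U)\le f_x(U_\circ)$ for every $x$. It remains to bound $f_X(U_\circ)-f_X(U^\circ)$ for finitely many pairs.

Let $\mathcal L(O)$ be the likelihood ratio of the output under the input $X$ against a uniform input. By Bayes' rule and the law of large numbers for the noise, for a fixed channel $U$,
$$-\ln\mathbb P(X\mid O)=-\ln\big(2^n\mathbb P(X)\big)+nH(U)+\ln\mathcal L(O)+o(n)$$
in probability. Generate the output $O_\circ$ of $U_\circ$ by degrading the output $O^\circ$ of $U^\circ$. A change of measure gives $\mathbb E[\mathcal L(O_\circ)/\mathcal L(O^\circ)]\le1$. So $\ln\mathcal L(O_\circ)\le\ln\mathcal L(O^\circ)+\sqrt n$ with probability tending to one. By part (a), with probability tending to one,
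$$f_X(U_\circ)-f_X(U^\circ)\le H(U_\circ)-H(U^\circ)+\epsilon\le2\epsilon .\qquad\square$$
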